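\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\dist}{dist}

\title{On the distance between two Jacobians\\ and the price of depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the change in the Jacobian of a multilayer perceptron in terms of \emph{deep relative trust}, a distance on weights due to Bernstein, Vahdat, Yue and Liu. Unlike their bound, ours covers relu, needs no assumption on condition numbers, and vanishes with the perturbation. It holds in mean square over smoothed inputs, for arbitrary weights and widths. For relu it is sharp in two senses. At fixed depth, the worst normalised change at distance $\eps$ is $\eps^{1/3+o(1)}$. At depth $L\to\infty$ and distance $e^{-\lambda\sqrt L}$, the worst change converges to $2e^{-\lambda^2/(2\pi^2)}$. The main tool is the exact norm of relu on a fractional Sobolev space.
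\end{abstract}

\section{Introduction}

A step of gradient descent is only as good as the derivatives used to choose it. So how far may the weights of a network move before its derivatives break down? Bernstein et al.\ \cite[Theorem 1]{fromage} gave an answer for multilayer perceptrons. Suppose that the slope of the nonlinearity lies between $\alpha>0$ and $\beta$, and that the old weights, the new weights and their differences all have condition number at most $\kappa$. Then the Jacobian $J_l$ from layer $l$ to the output obeys:
\begin{equation}\label{eq:source}
\underbrace{\frac{\norm{\wt J_l-J_l}_F}{\norm{J_l}_F}}_{\text{Jacobian breakdown}}\le\Big(\frac\beta\alpha\kappa^2\Big)^{L-l}\underbrace{\Bigg[\prod_{k=l+1}^L\frac\beta\alpha\Big(1+\frac{\norm{\Delta W_k}_F}{\norm{W_k}_F}\Big)-1\Bigg]}_{\text{at least }(\beta/\alpha)^{L-l}-1}.
\end{equation}
The assumptions exclude relu, and they exclude low-rank updates. More seriously, unless the network is linear, the righthand side does not tend to zero with the perturbation. The companion bound on the network output has since been freed of these assumptions \cite{agd}. This paper takes up the Jacobian.

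\paragraph{Our contributions:}
\begin{enumerate}
\item We prove a mean square Jacobian bound that vanishes with the perturbation. It needs no lower bound on the slope and no conditioning, and it does not depend on width (Theorem~\ref{thm:main}).
\item To control the effect of depth, we show that relu has norm exactly $\sec\pi\sigma$ for the Sobolev seminorm of order $1+\sigma$ on the line, where $0<\sigma<\half$ (Theorem~\ref{thm:relu}).
\item We construct matching relu networks. They show that the H\"older exponent $1/3$ is optimal, and that at large depth our bound is attained, constants included (Theorem~\ref{thm:sharp}).
\end{enumerate}

\section{Vayamos por partes...}
\hfill\emph{...one thing at a time.}

\medskip
This section fixes notation and reviews the two lines of work on which we build.

\subsection*{Network basics}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\norm{\cdot}_F$ for the Frobenius norm.

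\begin{definition}[Multilayer perceptron]
Given non-zero matrices $W_l\in\R^{n_l\times n_{l-1}}$ and an elementwise nonlinearity $\phi$, set $h_0:=x$, $h_l:=\phi(W_lh_{l-1})$ and $f:=h_L$. With $\Phi_k':=\mathrm{diag}[\phi'(W_kh_{k-1})]$, the Jacobians are:
$$J_l:=\Phi_L'W_L\cdots\Phi_{l+1}'W_{l+1},\qquad J:=J_0.$$
\end{definition}

We assume that $\phi(0)=0$, that $\phi$ has Lipschitz constant $\beta>0$, and that $\phi'$ has finite total variation $V$. At a kink, $\phi'$ means the left derivative. This covers relu, leaky relu, elu, gelu and tanh. For $0<\sigma<\half$, define:
$$K_\sigma:=\frac{|\phi'(-\infty)|+V\sec\pi\sigma}{\beta}\ge1.$$
If $\phi$ is convex and non-decreasing, then $\phi'(-\infty)+V=\beta$ and so $K_\sigma\le\sec\pi\sigma$.

A tilde marks a second network, with weights $\wt W_l=W_l+\Delta W_l$. The \emph{scale} of the first network and the \emph{deep relative trust} distance, in its operator norm form \cite{agd}, are:
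$$\Pi:=\beta^L\prod_{l=1}^L\norm{W_l},\qquad\delta:=\prod_{l=1}^L\Big(1+\frac{\norm{\Delta W_l}}{\norm{W_l}}\Big)-1.$$

\subsection*{Perturbation theory for deep networks}

Output bounds in terms of operator norms appear in \cite[Lemma 2]{neyshabur} and \cite{agd}. The vanishing bounds on derivatives that we know of all need something extra. Large et al.\ \cite{modular} assume smooth building blocks. Nagarajan and Kolter \cite{nagarajan} keep the preactivations away from the kink. Allen-Zhu, Li and Song \cite{als} treat wide relu networks near a random initialisation. They too obtain a cube root, by using the Gaussian weights to limit the number of neurons that change sign. For arbitrary weights there is no such limit.

\subsection*{Smoothness under norm constraints}

Bourdaud and Meyer \cite{bm} and Oswald \cite{oswald} proved that $u\mapsto|u|$ is bounded on the Sobolev space $H^s$ for $1<s<3/2$. Musina and Nazarov \cite{mn} showed that it strictly increases the seminorm of any function that changes sign. We are not aware of an earlier computation of the best constant. In recent work on depth bounds \cite[Lemma D.10]{depth}, a smoothness seminorm on the circle is propagated through spectrally bounded layers of any width, at the cost of a constant factor per layer. Our upper bound follows the same pattern.

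In the other direction, relu networks with weights of norm one lose gradient norm whenever they bend \cite{anil}, yet they can approximate every $1$-Lipschitz map \cite{goujon}. Murari, Furuya and Sch\"onlieb \cite[Appendix A]{murari} approximate the absolute value by many small rotations and projections. We use that device, together with Telgarsky's sawtooth \cite{telgarsky}, in the opening layers of our extremal networks.

\section{The distance between Jacobians}

\textit{Two walkers may keep within arm's reach all day and still never face the same way. But to manage it, at least one of them must turn very often.}

\medskip
Consider first a single neuron $f(x)=\relu(w^Tx)$, and rotate the unit vector $w$ through a small angle $\theta$. On a thin wedge of inputs the gradient changes by a unit vector. So no bound that is uniform in $x$ can vanish with $\theta$, and the same goes for leaky relu. But the wedge has Gaussian measure only $\theta/\pi$. This suggests averaging over the input.

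\begin{definition}[Smoothed input]
A smoothed input is $x=x_0+\nu g$, where $\nu>0$, $g\sim\mathcal N(0,I_{n_0})$, and $x_0$ is any independent random vector with finite second moment. Its size relative to the noise is $R:=(\E\norm x^2)^{1/2}/(\nu\sqrt{n_0})\ge1$.
\end{definition}

For example, $x_0$ may be one data point or a draw from a training set. A standard Gaussian input has $R=1$. Since $\norm J_F\le\sqrt{n_0}\,\Pi$, we measure the distance between Jacobians by:
$$D:=\frac{(\E\norm{\wt J(x)-J(x)}_F^2)^{1/2}}{\sqrt{n_0}\,\Pi}.$$

\begin{theorem}\label{thm:main}
Let $f$ and $\wt f$ be any two multilayer perceptrons of depth $L$ with the same architecture. Then a) for every input, $\norm{\wt f(x)-f(x)}\le\delta\,\Pi\,\norm x$.

And b) for every smoothed input:
$$D\le\mathcal E:=\inf_{0<\sigma<1/2}\Big[(2+\delta)\,K_\sigma^L\,(R\delta)^\sigma\Big]^{\frac1{1+\sigma}}.$$

And c) for every smoothed input and every layer $l$:
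$$\Big(\E\,\Big\Vert(\wt J_l-J_l)\frac{\partial h_l}{\partial x}\Big\Vert_F^2\Big)^{1/2}\le(2+\delta)\,\mathcal E\,\sqrt{n_0}\,\Pi.$$
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Part a) is known \cite{agd}, and is included because the other parts use it. In words, parts b) and c) say that the distance that controls the output also controls the Jacobians, however wide or badly conditioned the network may be.

To see the size of the bound, let $\phi$ be convex and non-decreasing and suppose that $R\delta\le e^{-\Lambda}$. The choices $\sigma=\Lambda/(\pi^2L)$ and $\sigma=\half-L/\Lambda$ give, respectively:
\begin{equation}\label{eq:explicit}
\mathcal E\le3\exp\Big(-\frac{\Lambda^2}{23L}\Big)\quad\text{if }0<\Lambda\le L;\qquad
\mathcal E\le3\Big(\frac{e\Lambda}{2L}\Big)^{2L/3}e^{-\Lambda/3}\quad\text{if }\Lambda>2L.
\end{equation}

Assumptions like those behind Equation~\ref{eq:source} are needed only to convert the theorem to relative form.

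\begin{corollary}\label{cor:relative}
Suppose that $\phi'\ge\alpha>0$ and that each $W_k$ is injective with condition number at most $\kappa$. Assume nothing about $\wt W_k$ or $\Delta W_k$. Let $\delta_l$ be the distance $\delta$ computed over layers $l+1,\dots,L$. Then for all $x\ne0$:
$$\frac{\norm{\wt f-f}}{\norm f}\le\Big(\frac\beta\alpha\kappa\Big)^L\delta,\qquad
\frac{\norm{\wt J_l-J_l}_F}{\norm{J_l}_F}\le\Big(\frac\beta\alpha\kappa\Big)^{L-l}\Big[\delta_l+(L-l)\Big(1-\frac\alpha\beta\Big)\Big].$$
For a smoothed input and any $l$ with $n_l=n_0$, including $l=0$:
$$\Bigg(\E\,\frac{\norm{\wt J_l-J_l}_F^2}{\norm{J_l}_F^2}\Bigg)^{1/2}\le\Big(\frac\beta\alpha\kappa\Big)^L(2+\delta)\,\mathcal E.$$
\end{corollary}

The two pointwise bounds are elementary. They imply both parts of \cite[Theorem 1]{fromage}, whose proof also uses injectivity. The gain is the last bound, which tends to zero with $\delta$.

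We now describe where Theorem~\ref{thm:main} comes from. Two functions that are close in value have close derivatives, provided that both have slightly more than one derivative. We measure this by the Sobolev seminorms on the line and on the circle $\R/2\pi\mathbb Z$:
$$[u]_s^2:=\frac1{2\pi}\int_\R|\xi|^{2s}|\hat u(\xi)|^2\dd\xi,\qquad[u]_s^2:=\sum_{k\in\mathbb Z}|k|^{2s}|\hat u_k|^2.$$
Here $\hat u(\xi)=\int u(t)e^{-i\xi t}\dd t$ on the line, and $u=\sum_k\hat u_ke^{ikt}$ on the circle. The space $H^s$ consists of the $u\in L^2$ with $[u]_s<\infty$.

\begin{theorem}\label{thm:relu}
Let $0<\sigma<\half$. Every real $u\in H^{1+\sigma}$, on the line or the circle, satisfies:
$$[\relu(u)]_{1+\sigma}\le\sec(\pi\sigma)\,[u]_{1+\sigma}.$$
On the line, the constant is the best possible.
\end{theorem}

The proof is in Appendix~\ref{app:relu}. With the unspecified constant of \cite{bm,oswald}, our argument would still give the exponent $1/3-o(1)$ at fixed depth. But it would say nothing until $\delta$ was exponentially small in $L$. What matters at large depth is that $\sec\pi\sigma=1+\pi^2\sigma^2/2+\cdots$ has no linear term.

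\section{Breakdown under deep relative trust}

The last section gave an upper bound on Jacobian breakdown. We now show that this much breakdown does occur. Let $\Omega_L(\eps)$ be the supremum of $D$ over all pairs of relu networks of depth $L$, of any widths, and all smoothed inputs such that $R\delta\le\eps$. Let $\Omega_L^*(\eps)\le\Omega_L(\eps)$ be the same supremum with the input fixed to be a standard Gaussian in the plane.

\begin{theorem}\label{thm:sharp}
a) There is an absolute constant $c>0$ such that $\Omega_L^*(\eps)\ge c\,\eps^{1/3}$ for all $L\ge2$ and $0<\eps\le1$. Hence, at each fixed $L\ge2$, both $\Omega_L(\eps)$ and $\Omega_L^*(\eps)$ equal $\eps^{1/3+o(1)}$ as $\eps\to0$.

And b) for every $\lambda>0$:
$$\lim_{L\to\infty}\Omega_L\big(e^{-\lambda\sqrt L}\big)=2\exp\Big(-\frac{\lambda^2}{2\pi^2}\Big).$$

And c) fixing the input costs at most a constant factor:
$$\liminf_{L\to\infty}\Omega_L^*\big(e^{-\lambda\sqrt L}\big)\ge\frac17\exp\Big(-\frac{\lambda^2}{2\pi^2}\Big).$$
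\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $\Omega_L$ is monotone, part b) determines the size of the trust region. For a tolerance $0<\gamma<2$, the threshold on $R\delta$ that guarantees $D\le\gamma$ for every relu network is:
$$\exp\Big(-(1+o(1))\,\pi\sqrt{2L\log(2/\gamma)}\Big).$$

Informally, the extremal network in b) works as follows. Each layer gives up a fraction $b^2$ of the squared gradient, and in exchange multiplies the frequency of the signal by about $e^{\pi b}$. With $b$ of order $1/\sqrt L$, a constant fraction of the gradient survives while the amplitude shrinks to $e^{-\pi bL}$. A perturbation of that size can then reverse the sign of the whole signal.

\section{Discussion}

We have shown that deep relative trust controls the Jacobian of a relu network with arbitrary weights, and we have found the rate at fixed depth and the exact limit at large depth.

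What does this leave open? At fixed depth, our upper and lower bounds differ by a power of $\log(1/\eps)$. We have not proved that Theorem~\ref{thm:main} is sharp when $\log(1/\eps)$ is proportional to $L$. And our bounds concern Jacobians: the extension to the gradient of the loss, which \cite{fromage} adopts as a modelling assumption, is not proved here.

The results describe the worst case. The scale $\sqrt{n_0}\,\Pi$ can greatly exceed the Jacobian of a particular network, and our extremal networks are very wide. Theorem~\ref{thm:sharp} shows that a trust region of radius $1/\mathrm{poly}(L)$ for the Jacobian cannot be derived from operator norms alone.

\appendix

\section{A sharp inequality for relu}\label{app:relu}

Let $s=1+\sigma$ with $0<\sigma<\half$. Functions are real, and $\langle\cdot,\cdot\rangle_s$ is the inner product belonging to $[\cdot]_s$ on the line. Define:
$$c_s:=\frac{\Gamma(2s+1)\sin\pi\sigma}\pi,\qquad H_s:=\frac{\Gamma(s+\half)^2}\pi,\qquad B_s:=\int_0^\infty\frac{y^{s-1/2}\dd y}{(1+y)^{1+2s}}=\frac{\Gamma(s+\half)^2}{\Gamma(2s+1)}.$$
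Note that $c_sB_s/H_s=\sin\pi\sigma$. We quote one result \cite[Theorem 2]{mn}: if $u,v\in H^s(\R)$ have disjoint compact supports, then:
\begin{equation}\label{eq:cross}
\langle u,v\rangle_s=c_s\iint\frac{u(t)v(y)}{|t-y|^{1+2s}}\dd t\dd y.
\end{equation}
The constant is written there as $-4^ss\,\Gamma(s+\half)/(\sqrt\pi\,\Gamma(1-s))$. This equals $c_s$ by the reflection and duplication formulas.

We start with a Hardy inequality. For orders below one, sharp inequalities of this kind are due to Bogdan and Dyda \cite{bd}. The passage to an interval by inversion follows Loss and Sloane \cite{ls}.

\begin{lemma}[Hardy inequality]\label{lem:hardy}
For $I=(a,b)$ and $t\in\R$, let $r_I(t):=|t-a||t-b|/(b-a)$. Then for $u\in C_c^\infty(I)$ and $t\in I$:
$$[u]_s^2\ge H_s\int_Iu^2\,r_I^{-2s},\qquad\int_{\R\setminus I}\frac{r_I(y)^{s-1/2}}{|t-y|^{1+2s}}\dd y=B_s\,r_I(t)^{-s-1/2}.$$
\end{lemma}
\begin{proof}
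First let $u\in C_c^\infty(0,\infty)$. For real $\omega$, put $z=s+\half+i\omega$ and $M(\omega):=\int_0^\infty u(t)t^{-z}\dd t$. Inserting a factor $e^{-\eta\xi}$ and letting $\eta\downarrow0$ gives:
$$\int_0^\infty\xi^{z-1}\hat u(\xi)\dd\xi=\Gamma(z)\,e^{-i\pi z/2}M(\omega).$$
We apply Plancherel's theorem in the variables $\log\xi$ and $\log t$. We have $[u]_s^2=\frac1\pi\int_0^\infty\xi^{2s}|\hat u|^2$, the function $|M|$ is even, and $\cosh(\pi\omega)/\pi=|\Gamma(\half+i\omega)|^{-2}$. Therefore:
\begin{equation}\label{eq:mellin}
[u]_s^2=\frac1{2\pi}\int\frac{|\Gamma(s+\half+i\omega)|^2}{|\Gamma(\half+i\omega)|^2}|M(\omega)|^2\dd\omega,\qquad\int_0^\infty\frac{u^2}{t^{2s}}\dd t=\frac1{2\pi}\int|M(\omega)|^2\dd\omega.
\end{equation}
The quantity $|\Gamma(y+i\omega)/\Gamma(y)|^2=\prod_{n\ge0}(1+\omega^2/(y+n)^2)^{-1}$ is non-decreasing in $y>0$. So the ratio in (\ref{eq:mellin}) is smallest at $\omega=0$, and $[u]_s^2\ge H_s\int u^2t^{-2s}\dd t$.

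By translation and scaling we may now take $I=(0,1)$. The inversion $u^*(t):=t^{2s-1}u(1/t)$ replaces $M(\omega)$ by $M(-\omega)$, so $[u^*]_s=[u]_s$. As $u^*$ is supported in $(1,\infty)$, the half-line inequality gives:
$$[u]_s^2\ge H_s\int_1^\infty\frac{u^*(t)^2}{(t-1)^{2s}}\dd t=H_s\int_0^1\frac{u(y)^2}{(y(1-y))^{2s}}\dd y.$$
For the identity, put $X=1/t-1$ and substitute $Y=1-1/y$. The integral becomes:
\[t^{-1-2s}\int_0^\infty\frac{Y^{s-1/2}\dd Y}{(X+Y)^{1+2s}}=B_s\,(t^2X)^{-s-1/2}=B_s\,r_I(t)^{-s-1/2}.\qedhere\]
\end{proof}

\begin{lemma}[Angle between disjoint functions]\label{lem:angle}
Split a finite family of disjoint bounded open intervals into two classes $\mathcal P$ and $\mathcal Q$. For each interval let $0\le u_I\in C_c^\infty(I)$. Then $p:=\sum_{I\in\mathcal P}u_I$ and $q:=\sum_{I\in\mathcal Q}u_I$ satisfy:
$$\langle p,q\rangle_s\le\sin(\pi\sigma)\,[p]_s[q]_s.$$
\end{lemma}
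\begin{proof}
Let $\psi$ equal $r_I^{s-1/2}$ on each interval $I$, and zero elsewhere. If $y$ lies in an interval $I'\ne I$ of the family, then $r_{I'}(y)\le\dist(y,\partial I')\le\dist(y,I)\le r_I(y)$. So Lemma~\ref{lem:hardy} gives, for $t\in I$:
$$\frac1{\psi(t)}\int_{\R\setminus I}\frac{\psi(y)}{|t-y|^{1+2s}}\dd y\le B_s\,r_I(t)^{-2s}.$$
In Equation~\ref{eq:cross}, write $p(t)q(y)$ as the product of $p(t)\sqrt{\psi(y)/\psi(t)}$ and $q(y)\sqrt{\psi(t)/\psi(y)}$. Then:
\begin{align*}
\langle p,q\rangle_s&\le c_sB_s\Big(\sum_{\mathcal P}\int u_I^2r_I^{-2s}\Big)^{1/2}\Big(\sum_{\mathcal Q}\int u_I^2r_I^{-2s}\Big)^{1/2}\tag{Cauchy--Schwarz}\\
&\le\sin(\pi\sigma)\Big(\sum_{\mathcal P}[u_I]_s^2\Big)^{1/2}\Big(\sum_{\mathcal Q}[u_I]_s^2\Big)^{1/2}.\tag{Lemma \ref{lem:hardy}}
\end{align*}
Since $c_s>0$, all cross terms $\langle u_I,u_{I'}\rangle_s$ are non-negative. So the two sums are at most $[p]_s^2$ and $[q]_s^2$.
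\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
\emph{The line.} First let $u\in C_c^\infty(\R)$ be such that $\{u\ne0\}$ has finitely many components $I$. Each piece $|u|1_I$ has Fourier transform $O(\xi^{-2})$, and so lies in $H^s$. Shrinking it towards the midpoint of $I$ and mollifying approximates it in $H^s$ by non-negative functions in $C_c^\infty(I)$. So Lemma~\ref{lem:angle} extends to $p=\relu(u)$ and $q=\relu(-u)$, and:
$$[u]_s^2\ge[p]_s^2+[q]_s^2-2\sin(\pi\sigma)[p]_s[q]_s\ge\cos^2(\pi\sigma)\,[p]_s^2.$$
Such $u$ are dense in $H^s$, since they include every polynomial times a smooth bump. The general case follows because relu is continuous on $L^2$ and $[\cdot]_s$ is lower semicontinuous there.

\emph{The circle.} Fix a smooth $\chi$ that is positive on $(-1,1)$ and zero elsewhere, with $\int\chi^2=1$. For periodic $v$, put $v_N(t):=N^{-1/2}\chi(t/N)v(t)$. If $v$ is a trigonometric polynomial, then $\widehat{v_N}(\xi)=\sqrt N\sum_k\hat v_k\,\hat\chi(N(\xi-k))$. So for continuous $m$ of polynomial growth:
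$$\frac1{2\pi}\int m(\xi)|\widehat{v_N}(\xi)|^2\dd\xi\to\sum_km(k)|\hat v_k|^2\qquad\text{as }N\to\infty.$$
For bounded $m$, this extends to all continuous periodic $v$ by uniform approximation. Now let $u$ be a trigonometric polynomial, and apply the inequality on the line to $u_N$, noting that $\relu(u_N)=\relu(u)_N$. Take $m=\min(|\xi|^{2s},A)$ on the left and $m=|\xi|^{2s}$ on the right. Letting $N\to\infty$ and then $A\to\infty$ gives the claim for $u$. Density finishes the argument as before.

\emph{Sharpness.} Fix $0\le G\in C_c^\infty(\R)$ with $\int G^2=1$. Let $G_w:=w^{-1/2}G(\cdot/w)$, and let $U(t):=t^{s-1/2}G_w(\log t)$ for $t>0$ and zero otherwise. Then $M=\widehat{G_w}$ in (\ref{eq:mellin}), which concentrates at $\omega=0$ as $w\to\infty$. So:
\begin{equation}\label{eq:extremal}
[U]_s^2\to H_s,\qquad\iint\frac{U(t)U(y)}{(t+y)^{1+2s}}\dd t\dd y=\iint\frac{G_w(a)G_w(b)}{(2\cosh\frac{a-b}2)^{1+2s}}\dd a\dd b\to B_s.
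\end{equation}
These two limits also hold at $s=1$. Write $\check U(t):=U(-t)$. By (\ref{eq:cross}), $\langle U,\check U\rangle_s/[U]_s^2\to\sin\pi\sigma$. Hence $u=U-\sin(\pi\sigma)\check U$ has $\relu(u)=U$ and $[u]_s/[U]_s\to\cos\pi\sigma$.
\end{proof}

\section{A perturbation analysis along loops of inputs}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main} part a)]
Let $\eta_l:=\norm{\Delta W_l}/\norm{W_l}$, and replace $W_l$ by $\wt W_l$ in the order $l=1,\dots,L$. The $l$th replacement moves the output by at most $\Pi\norm x\,\eta_l\prod_{k<l}(1+\eta_k)$. These terms sum to $\delta\,\Pi\norm x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} part b)]
For a vector-valued function on the circle, set $[u]_s^2:=\sum_i[u_i]_s^2=\sum_k|k|^{2s}\norm{\hat u_k}^2$, where $s=1+\sigma$. The second expression shows that $[Wu]_s\le\norm W[u]_s$. Next, there is a signed measure $\mu$ of total variation $V$ such that:
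$$\phi(z)=\phi'(-\infty)\,z+\int\big(\relu(z-b)-\relu(-b)\big)\dd\mu(b).$$
The seminorm ignores constants. So Theorem~\ref{thm:relu} and Minkowski's inequality, applied to each coordinate, give $[\phi(u)]_s\le\beta K_\sigma[u]_s$. Iterating over layers in both networks, $\Delta f:=\wt f-f$ obeys:
\begin{equation}\label{eq:smooth}
[\Delta f\circ u]_s\le(2+\delta)\,\Pi\,K_\sigma^L\,[u]_s.
\end{equation}

We apply this to the Gaussian loop of Maurey and Pisier \cite{pisier}. Let $g'$ be an independent copy of $g$, and let $u(t):=x_0+\nu(g\cos t+g'\sin t)$. For each $t$, the point $u(t)$ is distributed as $x$, and the velocity $u'(t)$ is an independent $\mathcal N(0,\nu^2I)$ vector. Also $\E[u]_s^2=\nu^2n_0$.

The product $J(x)$ is the true derivative of $f$ for almost every $x$. Indeed, $\phi$ has countably many kinks, and a Lipschitz function has zero gradient almost everywhere on each level set. Since $x$ has a density, the chain rule holds almost surely at almost every point of the loop. Let $a_k$ be the expected squared norm of the $k$th Fourier coefficient of $\Delta f\circ u$. By Parseval's identity:
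\begin{align*}
\textstyle\sum_kk^2a_k&=\nu^2\,\E\norm{\wt J-J}_F^2=\nu^2n_0\Pi^2\,D^2,\\
\textstyle\sum_ka_k&=\E\norm{\Delta f(x)}^2\le\nu^2n_0\Pi^2\,(R\delta)^2,\tag{part a}\\
\textstyle\sum_k|k|^{2+2\sigma}a_k&\le\nu^2n_0\Pi^2\,\big((2+\delta)K_\sigma^L\big)^2.\tag{Equation \ref{eq:smooth}}
\end{align*}
The result follows from H\"older's inequality:
\[\sum_kk^2a_k\le\Big(\sum_ka_k\Big)^{\frac\sigma{1+\sigma}}\Big(\sum_k|k|^{2+2\sigma}a_k\Big)^{\frac1{1+\sigma}}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} part c)]
Write $A_l:=\partial h_l/\partial x$, so that $J=J_lA_l$ and:
$$(\wt J_l-J_l)A_l=(\wt J-J)-\wt J_l(\wt A_l-A_l).$$
Apply part b) to the whole network and to its first $l$ layers. The bound for the latter is at most $\mathcal E$, because $K_\sigma\ge1$. Finally use $\norm{\wt J_l}\le(1+\delta)\Pi_l$, where $\Pi_l:=\prod_{k>l}\beta\norm{W_k}$.
\end{proof}

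The first bound in (\ref{eq:explicit}) uses $\log\sec\theta\le0.52\,\theta^2$ for $0\le\theta\le1/\pi$. The second uses $\cos\pi\sigma\ge2L/\Lambda$, $(e\Lambda/2L)^Le^{-\Lambda/2}\le1$ and $1/(1+\sigma)\ge2/3$.

\begin{proof}[Proof of Corollary~\ref{cor:relative}]
Put $\varrho:=\beta\kappa/\alpha$. Both $h\mapsto\phi(W_kh)$ and $\Phi_k'W_k$ multiply lengths by at least $\beta\norm{W_k}/\varrho$. Hence $\norm{f}\ge\varrho^{-L}\Pi\norm x$ and $\norm{J_l}_F\ge\sqrt{n_l}\,\varrho^{l-L}\Pi_l$. The first bound now follows from part a).

For the second, change the weights in the product $\wt J_l$ while holding the diagonal factors fixed. This costs at most $\Pi_l\delta_l$ in operator norm. Then change the diagonal factors one at a time, each at a cost of at most $\Pi_l(1-\alpha/\beta)$. Conclude using $\norm\cdot_F\le\sqrt{n_l}\norm\cdot$.

For the third, $A_l$ is square, with least singular value at least $\varrho^{-l}\Pi/\Pi_l$. So it can be cancelled from part c).
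\end{proof}

To recover \cite[Theorem 1]{fromage}, note that the pointwise bounds did not use $V<\infty$. If $\Delta W_k$ has condition number at most $\kappa$, then $\eta_k\le\kappa\norm{\Delta W_k}_F/\norm{W_k}_F$. So $\delta_l\le\kappa^{L-l}(P-1)$, where $P:=\prod_{k>l}(1+\norm{\Delta W_k}_F/\norm{W_k}_F)$. Also $(L-l)(1-\alpha/\beta)\le Q-1$, where $Q:=(\beta/\alpha)^{L-l}$. Finally, $(P-1)+(Q-1)\le PQ-1$.

\section{Networks that attain the bound}\label{app:lower}

\subsection*{Fixed depth}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} part a)]
Let $m$ be a large power of two. Let $W_1$ have rows $\sqrt{2/m}\,(\cos\frac{2\pi j}m,\sin\frac{2\pi j}m)$ for $j\in\mathbb Z/m\mathbb Z$, so that $W_1$ is an isometry. Put $z=W_1x$ and $h=\relu(z)$, and define a circulant matrix $G$ by:
$$(Gh)_j:=h_{j-1}+h_{j+1}-2\cos\tfrac{2\pi}m\,h_j=\relu(z_{j-1})+\relu(z_{j+1})-\relu(z_{j-1}+z_{j+1}).$$
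For almost every $x$, exactly four indices have $z_{j-1}z_{j+1}<0$. At those indices, $(Gh)_j=\min(|z_{j-1}|,|z_{j+1}|)\le9m^{-3/2}\norm x$, and its gradient has norm $\sqrt{2/m}$. The other entries vanish near $x$.

Let $O$ be an orthogonal Hadamard matrix, with entries $\pm m^{-1/2}$. Then $y:=OGh/4$ satisfies:
$$|y_i|\le9m^{-2}\norm x,\qquad\norm{\partial y/\partial x}_F=(2m)^{-1/2}.$$
Let $P$ be the matrix with all entries $1/m$. Since $|z_j|\le\sqrt{2/m}\norm x$ and $\sum_jz_j^2=\norm x^2$, we have $(Ph)_i=\frac1{2m}\sum_j|z_j|\ge\norm x/\sqrt{8m}$. Set $\wt W_1:=W_1$ and:
$$W_2:=OG/4-\theta P,\qquad\wt W_2:=OG/4+\theta P,\qquad\theta:=27m^{-3/2}.$$
Every entry of $W_2h$ is negative and every entry of $\wt W_2h$ is positive. So $f=0$ and $\wt f=y+\theta Ph$. As $\norm G=2+2\cos\frac{2\pi}m$, we have $\norm{W_2}\to1$. Therefore $\delta=(54+o(1))m^{-3/2}$ and $D\ge(\half-o(1))m^{-1/2}$.

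Choose $m$ of order $\eps^{-2/3}$, and append identity layers to reach depth $L$. The matching upper bound is (\ref{eq:explicit}).
\end{proof}

The same matrices work for leaky relu with slope $a\in(0,1)$, since $Gh$ and $Ph$ are both multiplied by $1-a$. Stacking an identity matrix under $W_2$ and $\wt W_2$ makes them injective with condition number below $2$. So the exponent $1/3$ in Corollary~\ref{cor:relative} cannot be improved either.

\subsection*{Unit networks and spectra}

For parts b) and c), we first allow biases and infinite width, and remove both later. The input is a scalar $t\in I:=[-M,M]$, where $M\ge1$ is fixed.

A \emph{unit network} of depth $d$ is an alternating composition of $d+1$ affine maps and $d$ relus. The linear parts have norm at most one, and each relu acts pointwise on a real $L^2$ space. Unit networks are $1$-Lipschitz. They may be composed or run side by side, and if $F$ is one then so is $cF(\cdot/c)$ for $c>0$. A signal $Z$ with a pointwise envelope $|Z|\le E\in L^2$ can cross a layer unchanged, as $\relu(Z+E)-E$.

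The first lemma is a symmetric version of the construction in \cite[Appendix A]{murari}.

\begin{lemma}[Folding]\label{lem:fold}
Let $m\ge2$ and $a_m:=\cos^m(\pi/2m)\ge e^{-2/m}$. A unit network of width two and depth $2m$ computes $a_m|z|$ on $[-p,p]$. Its linear parts do not depend on $p$, and its biases are proportional to $p$.
\end{lemma}
\begin{proof}
Embed $z$ as $(z,0)$ and let $\theta=\pi/2m$. For $j=1,\dots,m$, project onto the half-plane of polar angles $[-j\theta,\pi-j\theta]$. This fixes the positive axis and turns the negative axis to the vertical, shrinking it by $\cos\theta$ at each step. Next project onto the half-planes $[j\theta,\pi+j\theta]$. This fixes the vertical ray and turns the positive axis onto it. Read off the vertical coordinate. In rotated coordinates, each projection is $(u_1,u_2)\mapsto(\relu(u_1),\relu(u_2+p)-p)$.
\end{proof}

We track signals by their energy at each log-frequency $\tau$, using the helices of \cite{vns}. A \emph{spectrum} is a function $S\ge0$ with $\int S(\tau)(1+e^{-2\tau})\dd\tau<\infty$. Its \emph{helix} is the curve in $L^2(\R;\R^2)$ given by:
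$$Z_S(t)(\tau):=\sqrt{S(\tau)}\,e^{-\tau}\big(\cos(e^\tau t),\sin(e^\tau t)\big).$$
A curve $Z$ \emph{has spectrum $S$} if, like the helix, it satisfies for all $t,t'\in I$:
\begin{equation}\label{eq:spectrum}
\norm{Z(t)-Z(t')}^2=\int S(\tau)\,e^{-2\tau}\,\big|\exp(ie^\tau(t-t'))-1\big|^2\dd\tau.
\end{equation}
Write $S\to_dS'$ if a unit network of depth $d$ sends $Z_S(t)$ to $Z_{S'}(t)$ for all $t\in I$. Three rules will be used freely.
\begin{enumerate}
\item Curves with the same spectrum are interchangeable at no cost in depth. Indeed, $Z(t)-Z(0)\mapsto Z'(t)-Z'(0)$ preserves inner products, and so extends to a linear contraction.
\item If $S'\le S$, then $S\to_dS'$ for every $d\ge0$. Multiply by $\sqrt{S'/S}$, and use the envelope of the helix to cross the layers.
\item Relations $\to_d$ may be added, and multiplied by positive constants. This is because spectra add under direct sums of curves.
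\end{enumerate}

Let $\varpi$ be the probability measure with mass $8/(\pi j)^2$ at $\log j$ for each odd $j\ge1$. It has a finite mean, and $q*\varpi\ge q/2$ for all $q\ge0$.

\begin{lemma}[Supplying a spectrum]\label{lem:supply}
Let $T$ be large in terms of $M$, and let $d\ge10T$. Let $q$ be a spectrum with $\int q\le1$ that vanishes for $\tau>T$. Then a unit network of depth $d$ sends $t\in I$ to the helix of $e^{-100T^2/d}\,q*\varpi$.
\end{lemma}
\begin{proof}
Let $N=\lceil2T\rceil$ and $m=\lfloor d/2N\rfloor$. The folds $z\mapsto2^jp-|z-2^jp|$, for $j=N-1,\dots,0$, compose to $\dist(z,2p\mathbb Z)$ on $[0,2^Np]$. By Lemma~\ref{lem:fold}, a unit network of depth $2mN\le d$ computes $a_m^N$ times this sawtooth, with biases proportional to $p$.

For $\tau\le T$ and $\psi\in[0,2]$, take $p=\pi e^{-\tau}$ and $z=t+M+\psi p$. This lies in $[0,2^Np]$ once $T$ is large. Run all these networks side by side in $L^2(q(\tau)\dd\tau\dd\psi/2)$. The input map has norm $(\int q)^{1/2}\le1$, and the biases are square integrable because $q$ is a spectrum. We have the Fourier series:
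$$\dist(z,2p\mathbb Z)=\frac p2-\frac{4p}{\pi^2}\sum_{j\text{ odd}}\frac{\cos(j\pi z/p)}{j^2}.$$
Averaging over $\psi$ shows that the output has spectrum $a_m^{2N}q*\varpi$. Finally, $a_m^{2N}\ge e^{-4N/m}\ge e^{-100T^2/d}$.
\end{proof}

This lemma has the right scaling in $T^2/d$ but not the right constant. The constant comes from the near-extremal functions of Theorem~\ref{thm:relu}.

\begin{lemma}[One efficient layer]\label{lem:layer}
There are functions $A$ and $Q$, with $|Q|\le A$ and $A(\tau)=O(e^{-3|\tau|})$, such that $\int A=1$, $\int Q=0$, and $\mu:=\int\tau Q(\tau)\dd\tau$ is as close to $\pi/2$ as we wish. For every $b>0$ and every compactly supported spectrum $\rho$, they satisfy:
$$\rho*\big((1+b^2)A-2bQ\big)\to_1\rho*A.$$
\end{lemma}
\begin{proof}
Take $0\le U\in C_c^\infty(0,\infty)$ with $[U]_1=1$. With $\xi=e^\tau$, define:
$$A(\tau):=\xi^3|\hat U(\xi)|^2/\pi,\qquad Q(\tau):=\xi^3\,\mathrm{Re}\big(\hat U(\xi)^2\big)/\pi.$$
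The bounds on $A$ and $Q$ are immediate, and $\int A=[U]_1^2=1$. By (\ref{eq:cross}):
$$\int e^{2\sigma\tau}Q(\tau)\dd\tau=\langle U,\check U\rangle_{1+\sigma}=c_{1+\sigma}\iint\frac{U(t)U(y)}{(t+y)^{3+2\sigma}}\dd t\dd y.$$
Since $c_{1+\sigma}=2\sigma+O(\sigma^2)$, letting $\sigma\downarrow0$ gives $\int Q=0$ and $\mu=\iint U(t)U(y)(t+y)^{-3}\dd t\dd y$. By (\ref{eq:extremal}) at $s=1$, we can make $\mu$ approach $B_1/H_1=\pi/2$.

For $u\in C_c^\infty(\R)$, consider the curve in $L^2(\rho(\tau)\dd\tau\dd y)$ whose value at $t$ is the function $e^{-\tau}u(y+e^\tau t)$. By Plancherel's theorem, its spectrum is $\rho$ convolved with $\xi^3|\hat u(\xi)|^2/\pi$. For $u=U-b\check U$ this is the spectrum on the left of the claim. One relu turns $u$ into $U$, which gives the spectrum on the right.
\end{proof}

\subsection*{Large depth}

\begin{proposition}\label{prop:scalar}
Let $\lambda>0$, $M\ge1$ and $0<\gamma<2e^{-\lambda^2/(2\pi^2)}$. There is a $\zeta>0$ such that, for all large $L$, there are two maps $F^\pm$ of $t\in\R$ with the following properties.
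\begin{enumerate}
\item Each is a composition of at most $(1-\zeta/2)L$ finite layers $h\mapsto\relu(V_lh+b_l)$ with $\norm{V_l}\le1$.
\item They differ in a single bias, not in the first layer, by a vector of norm at most $\eps':=3e^{-(\lambda+\zeta/2)\sqrt L}$.
\item For some $\ell\le1/L$, the mean of $\norm{(F^+-F^-)'}^2$ over every subinterval of $I$ of length $\ell$ is at least $\gamma^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $\zeta\in(0,\frac14)$ and the functions of Lemma~\ref{lem:layer} so that:
$$4(1-2\zeta)\Theta>\gamma^2,\qquad\text{where }\Theta:=\exp\Big(-\frac{(\lambda+\zeta)^2}{4\mu^2(1-2\zeta)}\Big).$$
Implied constants may depend on these choices, but not on $L$. Set:
$$n:=\lfloor(1-2\zeta)L\rfloor,\qquad b:=\frac{(\lambda+\zeta)\sqrt L}{2\mu n},\qquad v:=\frac{2b\mu}{1+b^2},\qquad w:=L^{1/3},$$
$$T_1:=(\lambda+\zeta/2)\sqrt L,\qquad T_2:=(\lambda+1)\sqrt L,\qquad T_3:=(\lambda+2)\sqrt L.$$
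Then $nv=(\lambda+\zeta+o(1))\sqrt L$ and $(1+b^2)^{-n}\to\Theta$.

\emph{Step 1: move a packet to high frequency.} Let $\rho$ be a fixed smooth probability density supported in $[0,1]$, dilated to $[0,w]$. Then $\norm{\rho'}_1=O(w^{-1})$ and $\norm{\rho''}_1=O(w^{-2})$. Put $\rho_l:=(1+b^2)^{-l}\rho(\cdot-lv)$.

By Lemma~\ref{lem:layer}, layer $l$ can produce $\rho_l*A$ from $S_l:=\rho_l*((1+b^2)A-2bQ)$. We compare $S_l$ with the output $\rho_{l-1}*A$ of the previous layer. Taylor's theorem gives the following, with errors in $L^1$ that are uniform in $l$:
\begin{align*}
\rho_l*Q&=-\mu\rho_l'+O(w^{-2}),\qquad\rho_l'*A=\rho_l'+O(w^{-2}),\\
\rho_{l-1}&=(1+b^2)\rho_l(\cdot+v)=(1+b^2)\rho_l+2b\mu\rho_l'+O(v^2w^{-2}).
\end{align*}
So both $S_l$ and $\rho_{l-1}*A$ equal $(1+b^2)\rho_l*A+2b\mu\rho_l'+O(bw^{-2})$. Define the shortfalls:
$$r_0:=(\rho*A-\rho*\varpi)_+,\qquad r_l:=(S_l-\rho_{l-1}*A)_+,\qquad r:=\sum_{l=0}^nr_l.$$
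These are spectra, since $r_0\le\rho*A$ and $r_l\le S_l$. As $A$ and $\varpi$ have unit mass and finite first moments, $\norm{r_0}_1=O(w^{-1})$. Hence $\norm r_1=O(w^{-1}+nbw^{-2})=O(L^{-1/6})$.

We carry the shortfalls along from the start and spend $r_l$ at layer $l$:
$$\rho_{l-1}*A+\sum_{j\ge l}r_j\ \to_1\ \rho_l*A+\sum_{j>l}r_j.$$
Chaining these relations gives:
\begin{equation}\label{eq:transport}
\rho*\varpi+r\ \to_n\ S:=(\rho_n*A)\,1_{[T_1,T_2]}.
\end{equation}
Since $\rho_n$ is supported in $[nv,nv+w]$ and $w=o(\sqrt L)$, we have $\int S\to\Theta$.

\emph{Step 2: supply the packet and the shortfall.} Let $\bar r:=r\,1_{\tau\le T_3}$. We use Lemma~\ref{lem:supply} twice, with $d=\lfloor\zeta L\rfloor$. With $q=\rho$ and $T=w$, it supplies $(1-o(1))\rho*\varpi$. With $q=L^{1/7}\bar r$ and $T=T_3$, it supplies at least $cL^{1/7}\bar r$ for a constant $c>0$. This second choice is allowed because $\int q\to0$.

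Run the two networks side by side, with inputs and outputs scaled by $\sqrt{1-\zeta}$ and $\sqrt\zeta$. For large $L$, rule 2 then yields the helix of $(1-2\zeta)(\rho*\varpi+\bar r)$. This lies within $(\int_{\tau>T_3}re^{-2\tau})^{1/2}\le e^{-T_3}$ of the helix with $r$ in place of $\bar r$. Feed it to the $1$-Lipschitz network that realises $(1-2\zeta)$ times (\ref{eq:transport}). The output is within $e^{-T_3}$ of $Z:=Z_{(1-2\zeta)S}$, uniformly on $I$.

\emph{Step 3: reverse the sign.} The helix $Z$ has envelope $E:=\sqrt S\,e^{-\tau}(1,1)$, and $2\norm E\le3e^{-T_1}=\eps'$. Define $F^\pm$ by adding the bias $\pm E$ and then applying Lemma~\ref{lem:fold} to each coordinate, with $p=2E$ and $m=\lfloor\zeta L/8\rfloor$. Since $|Z\pm E|=E\pm Z$, we have on $I$:
\begin{equation}\label{eq:flip}
F^+-F^-=2a_mZ+O(e^{-T_3}).
\end{equation}
The total depth is at most $(1-3\zeta/4)L$.

\emph{Step 4: pass to finite width.} At each relu, the preactivations of $F^\pm$ over $t\in I$ form a compact subset of an $L^2$ space. Choose finitely many disjoint sets, of finite positive measure, such that projecting onto the span of their indicators moves this subset by at most $e^{-T_3}/L$. Insert that projection before the relu in both networks. Insert a similar projection at the output.

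The errors add, so (\ref{eq:flip}) still holds, and the difference in bias does not grow. In the orthonormal basis of normalised indicators, relu acts coordinatewise. So the networks are now finite. Adding a large common bias and one last relu changes both outputs on $I$ by the same constant. This gives properties 1 and 2.

\emph{Step 5: differentiate.} Let $\ell:=e^{-T_2}/L$, so that $e^{-T_3}=o(\ell)$. As $S$ vanishes beyond $T_2$, Equation~\ref{eq:spectrum} gives $\norm{Z(t+\ell)-Z(t)}^2=((1-2\zeta)\Theta+o(1))\ell^2$. By (\ref{eq:flip}), the increment of $F^+-F^-$ over $[t,t+\ell]\subset I$ has norm at least $\gamma\ell$ for large $L$. Property 3 follows by Cauchy--Schwarz.
\end{proof}

It remains to remove the biases. We may append identity layers to $F^\pm$ as needed, since their outputs are non-negative.

\begin{proof}[Proof of Theorem~\ref{thm:sharp} part b)]
For the upper bound, take $\sigma=\lambda/(\pi^2\sqrt L)$ in Theorem~\ref{thm:main}. Then $\delta\to0$, $(R\delta)^\sigma\le e^{-\lambda^2/\pi^2}$ and $\sec^L(\pi\sigma)\to e^{\lambda^2/(2\pi^2)}$.

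For the lower bound, take $F^\pm$ from Proposition~\ref{prop:scalar}, padded to depth $L$. Let the input $x=(z,y)\in\R^k\times\R$ be Gaussian, with mean $(0,Y)$ and identity covariance. Use the weight matrices:
$$\begin{pmatrix}I_k\otimes V_l&\mathbf 1_k\otimes b_l^\pm/Y\\0&1\end{pmatrix}.$$
For $y>0$, the $i$th block of the output is $(y/Y)F^\pm(z_iY/y)$. Its derivative in $z_i$ is $(F^\pm)'(z_iY/y)$.

Let $Y\to\infty$ with everything else fixed. Each matrix has norm between $1$ and $1+O(1/Y)$, so $\Pi\to1$. Also $\delta\le\sqrt k\,\eps'/Y$ and $R^2=1+Y^2/(k+1)$. So $\limsup R\delta\le\eps'$, which is below $e^{-\lambda\sqrt L}$ for large $L$. Finally, $\mathbb P(y>0)\to1$, and $z_iY/y$ tends to a standard Gaussian in total variation. By property 3:
$$\Omega_L\big(e^{-\lambda\sqrt L}\big)^2\ge\frac k{k+1}\int_I\norm{(F^+-F^-)'(t)}^2\,\frac{e^{-t^2/2}}{\sqrt{2\pi}}\dd t\ge\frac{k\gamma^2}{k+1}\int_I\frac{e^{-t^2/2}}{\sqrt{2\pi}}\dd t-o(1)$$
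as $L\to\infty$. Now let $k,M\to\infty$ and $\gamma\to2e^{-\lambda^2/(2\pi^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} part c)]
Take $F^\pm$ from Proposition~\ref{prop:scalar} and restrict them to $t\in[0,1]$.

\emph{Bounding the biases.} Let $z^\pm(t)$ be the preactivations of one layer. For neuron $i$, take the smallest interval containing the ranges of $z_i^+$ and $z_i^-$, and let $c_i$ be its point nearest to zero. On that interval, $\relu(z-c_i)=\relu(z)-\relu(c_i)$. So we may subtract $c$ from the bias in both networks and compensate in the next layer. The outputs change only by a constant. Moreover:
$$|z_i^\pm(t)-c_i|\le|z_i^+(0)-z_i^-(0)|+\int_0^1\big(|(z_i^+)'|+|(z_i^-)'|\big).$$
By Minkowski's inequality, the new preactivations have norm at most $3$. Hence all the new biases have norm at most $6$.

\emph{Folding the input.} Write $x=(z,y)$, and consider the wedge $0\le z\le y$. Let $N=\lceil2\log_2L\rceil$, $m=\lceil\sqrt L\rceil$ and $p_j:=(a_m/2)^j$. For $j=1,\dots,N$, apply:
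$$(z,y)\mapsto\big(a_m|z-p_{j-1}y/2|,\;y\big).$$
This is a shear of norm at most $1+2^{-j}$, followed by Lemma~\ref{lem:fold}. The projections in that lemma need no bias here. Since $|u_2|\le y$, we may apply relu to the orthogonal coordinates $(u_1,(y+u_2)/\sqrt2,(y-u_2)/\sqrt2)$. So these folds use $2mN=o(L)$ layers, and the product of their norms is at most $e$.

After fold $j$, the ratio $t_j:=z/(p_jy)$ satisfies $t_j=|2t_{j-1}-1|$. This map preserves Lebesgue measure on $[0,1]$.

\emph{Running the networks.} Continue to depth $L$ with the matrices:
$$\begin{pmatrix}V_l&p_Nb_l^\pm\\0&1\end{pmatrix},$$
the first of which absorbs the linear readout of the last fold. The displayed matrices have norms between $1$ and $1+6L^{-2}$. So $\Pi\le e+o(1)$ and $\delta\le\eps'$.

On the wedge, the output is $(p_NyF^\pm(t_N),y)$. Its derivative in the first input coordinate is $a_m^N(F^\pm)'(t_N)$, up to a sign common to both networks, and $a_m^N\to1$. For a standard Gaussian input, the law of $t_0$ restricted to $\{y>0\}$ has density $1/(2\pi(1+t^2))\ge1/(4\pi)$ on $[0,1]$. By property 3:
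$$\E\norm{\wt J-J}_F^2\ge\frac{\gamma^2}{4\pi}-o(1),\qquad\text{and so}\qquad D\ge\frac\gamma{e\sqrt{8\pi}}-o(1).$$
Since $e\sqrt{8\pi}<14$, letting $\gamma\to2e^{-\lambda^2/(2\pi^2)}$ completes the proof.
\end{proof}

\end{document}
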